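\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Worst Case of Statistical Privacy for Property Queries on Independent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Worst Case of Statistical Privacy}
\institute{}
\maketitle

\begin{abstract}
Statistical privacy gives a database credit for the uncertainty that an adversary has about its entries. For property queries, Breutigam and Reischuk have computed the privacy curve when the entries are independent and all are positive with the same probability. An informed adversary, however, has a different probability for each individual.

We determine the best guarantee that holds for all independent priors under which the number of positive noncritical entries has variance at least $v\ge 1/4$. For every $\ee\ge0$, and for exact answers as well as Laplace or Gaussian noise, the limiting worst case lies in one of two one-parameter families: a difference of two Poisson variables, or a Poisson variable plus a single coin. For exact answers and $v\ge1/2$ we deduce that the query is at least as private as Poisson noise of mean $v-c_0$, where the constant $c_0\approx0.497$ is optimal. No guarantee better than that of Poisson noise of mean $v$ is possible. Finally, for exact answers and independent priors of given size and Shannon entropy, identical probabilities yield the worst exponent of $\delta$.
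\end{abstract}

\section{Introduction}

A hospital that reports how many of its patients have a certain disease reveals little about any one of them, provided the reader is unsure about enough of the others. Differential privacy \cite{DMNS} gives no credit for such uncertainty. Noiseless privacy \cite{BBG} and distributional differential privacy \cite{BGKS} do, and so does the \emph{statistical privacy} of Breutigam and Reischuk \cite{BR}, in which the adversary knows the distribution of each entry but not its value.

This model allows a different distribution for every entry. The formulas of \cite{BR} for property queries, however, assume one common probability of being positive. An adversary who knows ages or family histories assigns an individual risk to each patient, and the curator does not know these numbers. How much of the guarantee remains?

Some bounds are available. Grining and Klonowski \cite{GK} treat nonidentical independent entries with the Berry--Esseen theorem, which leaves a $\delta$ of order at least $n^{-1/2}$ for $n$ entries. Desfontaines et al.\ \cite{DMKB} obtain exponentially small $\delta$ when the probabilities are bounded away from $0$ and $1$. Later work on statistical privacy concerns subsampling and composition \cite{BR2,BR3}. To our knowledge, the worst case for a given variance has been known only for $\ee=0$. There it is the classical question of the largest atom of a sum of Bernoulli variables, and the answer is a Bessel function, see \cite{BCV,MR}.

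We find the worst case for every $\ee$. Let $\delta^*(v,\ee)$ be the least $\delta$ that an exact answer guarantees for all independent priors in which the noncritical entries contribute variance at least $v$. Theorem~\ref{thm:exact} expresses it, for $v\ge1/4$, as a maximum over two explicit one-parameter families, and does the same when Laplace or Gaussian noise is added. In an extremal prior the adversary is almost certain about every noncritical entry, with at most one exception.

Our main consequence concerns exact answers. Write $\delta_{N_\lambda}$ for the privacy curve of Poisson noise of mean $\lambda$, a mechanism analyzed in \cite{GKMP}. Theorem~\ref{thm:poisson} states that
\[
\delta_{N_v}(\ee)\ \le\ \delta^*(v,\ee)\ \le\ \delta_{N_{v-c_0}}(\ee)
\qquad\text{for all } v\ge c_0,\ \ee\ge0 .
\]
Here $c_0\approx0.497$ solves $I_0(1+c)=e^c$, with $I_0$ the modified Bessel function, and no smaller constant works. Thus the variance needed for a prescribed pair $(\ee,\delta)$ is determined to within half a unit, whatever the size of the database.

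For example, let $\ee=\ln2$. Variance $60.5$ guarantees $\delta\le\delta_{N_{60}}(\ee)\approx4.2\cdot10^{-7}$, and at variance $60$ nothing smaller can be promised. Identical probabilities $1/2$ with variance $60$ give about $3\cdot10^{-9}$. This gap grows exponentially in $v$, so the formula of \cite{BR} does not carry over to other priors of the same variance. Its exponent does carry over to all independent priors of the same size and entropy (Theorem~\ref{thm:entropy}).

The idea of varying a few success probabilities at a time goes back to Hoeffding \cite{H}. Differences of Poisson variables are the extremal case in \cite{BCV}, and Poisson limits also arise for shuffled randomized response \cite{S}. We combine Hoeffding's idea with the theory of sign changes \cite{K}. A maximum principle then reduces the Poisson comparison to two boundary cases.

Sections~\ref{sec:db} and \ref{sec:priv} fix the model and collect the tools. Section~\ref{sec:mech} identifies the extremal priors and proves the Poisson comparison. Section~\ref{sec:ent} replaces variance by entropy, and the last section lists open questions.

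\section{Databases and Queries}\label{sec:db}

Throughout, $B_p$ is a Bernoulli variable with mean $p$, and $N_a$ is a Poisson variable with mean $a\ge0$. Different summands in a sum of random variables are independent. We write $q_j(\lambda)=\Pr[N_\lambda=j]$ and $Q_j(\lambda)=\Pr[N_\lambda\le j]$. The letter $\pi$ always denotes the circle constant.

\begin{definition}[Property Query]
A database consists of a critical entry and $n$ further entries, all independent. A property query returns the number of entries that have a given property, called the positive entries. If the $j$-th noncritical entry is positive with probability $p_j\in[0,1]$, the \emph{internal noise} is $S=B_{p_1}+\dots+B_{p_n}$. Let $\mathcal S_v$ be the set of all such sums, of any length, with $\Var S\ge v$.
\end{definition}

Entries known to the adversary have $p_j\in\{0,1\}$. Returning a fraction instead of a count, as in \cite{BR}, does not affect privacy. We also need limits of internal noises. A \emph{Poisson--Bernoulli sum} is a variable
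\[
R=N_a-N_b+B_{p_1}+\dots+B_{p_n}.
\]
Up to integer shifts, it is a limit in total variation of internal noises of the same variance. Indeed, replace $N_a$ by $k$ copies of $B_p$ with $kp(1-p)=a$ and $p\le1/2$, treat $N_b$ likewise, note that $1-B_p$ is again Bernoulli, and let $k\to\infty$.

\begin{definition}[Admissible Noise]
The curator may add an independent variable $Z$ to the count. We call $Z$ \emph{admissible} if $Z=0$ or if $Z$ has a symmetric P\'olya frequency density $\kappa$, that is, the kernel $\kappa(x-y)$ is totally positive.
\end{definition}

Centered Gaussian and Laplace noise are admissible, and so are sums of admissible noises \cite{K}.

\section{Privacy}\label{sec:priv}

Depending on the critical entry, the adversary sees $S+Z$ or $S+Z+1$. We always put $\gamma=e^\ee\ge1$.

\begin{definition}[Privacy Curve]
For a real random variable $X$ let
\[
h_X(\gamma)=\sup_A\big(\Pr[X\in A]-\gamma\Pr[X+1\in A]\big),\qquad
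\delta_X(\ee)=\max\{h_X(\gamma),h_{-X}(\gamma)\}.
\]
The \emph{worst-case curve} is $\delta^*_Z(v,\ee)=\sup_{S\in\mathcal S_v}\delta_{S+Z}(\ee)$. For $Z=0$ we write $\delta^*(v,\ee)$.
\end{definition}

The term $h_{-X}$ exchanges the roles of $X$ and $X+1$. So $\delta_{S+Z}(\ee)$ is the least $\delta$ for which the inequalities of $(\ee,\delta)$-statistical privacy \cite{BR} hold between a positive and a negative critical entry. The case $Z=0$ is called \emph{pure} statistical privacy.

The value $h_X(\gamma)$ is invariant under shifts of $X$ and continuous in total variation. It is convex and nonincreasing in $\gamma$. Post-processing gives $h_{X+Y}\le h_X$.

Say that a function on $\mathbb Z$ or $\mathbb R$ has \emph{type $k$} if its domain can be cut into $k+1$ consecutive, possibly empty intervals on which it is alternately $\ge0$ and $\le0$, beginning with $\ge0$. We use the variation diminishing theorem \cite[Ch.~5]{K}: a totally positive kernel does not increase the number of sign changes, and if it preserves their number, it preserves the order of the signs. Hence convolving a summable sequence of type $k$ with a Bernoulli distribution or a P\'olya frequency density gives type $k$ again. Types survive pointwise limits, so the same holds for convolution with the distribution of a Poisson--Bernoulli sum.

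Define the strictly decreasing, log-convex function
\[
\Lambda(v)=e^{-v}I_0(v)=\frac1\pi\int_0^\pi e^{-v(1-\cos\theta)}\,d\theta .
\]

\begin{lemma}\label{lem:basic}
Let $R$ be a Poisson--Bernoulli sum, $Z$ admissible and $X=R+Z$. Then
\begin{align}
h_X(\gamma)&=\sup_{t}\big(\Pr[X\le t]-\gamma\Pr[X\le t-1]\big),\label{eq:threshold}\\
h_X(\gamma)&\le h_R(1)=\max_s\Pr[R=s]\le\Lambda(\Var R).\label{eq:bessel}
\end{align}
The last inequality is an equality for $R=N_a-N_b$ with $a=b$.
\end{lemma}

\begin{proof}
The sequence $(1,-\gamma)$ has type $1$. Hence so has $f(y)-\gamma f(y-1)$, where $f$ is the density or mass function of $X$. This gives (\ref{eq:threshold}), and with it the formula for $h_R(1)$. The rest is the classical Fourier bound. Since $|\E e^{i\theta B_p}|^2=1-2p(1-p)(1-\cos\theta)$, we have $|\E e^{i\theta R}|\le e^{-(1-\cos\theta)\Var R}$. For $R=N_a-N_b$ with $a=b$, the right side is the characteristic function itself. Now apply Fourier inversion. \qed
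\end{proof}

\section{Mechanisms}\label{sec:mech}

We begin with additive noise, because a small Gaussian component rules out ties in the optimization. Exact answers then arise as a limit.

\subsection{Noise}

Call $Z$ \emph{smooth} if it is the sum of an admissible noise and a nondegenerate centered Gaussian. Given a Poisson--Bernoulli sum $R$ and a threshold $t$, define for real $x$
\begin{equation}\label{eq:g}
\begin{aligned}
g(x)&=\Pr[R+Z+x\le t]-\gamma\Pr[R+Z+x\le t-1],\\
D(x)&=g(x+1)-2g(x)+g(x-1).
\end{aligned}
\end{equation}
With $\Delta g(x)=g(x+1)-g(x)$, the derivatives in the Poisson parameters of $R$ are
\begin{equation}\label{eq:gen}
\partial_a g(x)=\Delta g(x),\qquad \partial_b g(x)=-\Delta g(x-1).
\end{equation}

\begin{lemma}\label{lem:valley}
Let $Z$ be smooth and $x_1<x_2<x_3$. If $D(x_1)\le0$ and $D(x_3)\le0$, then $D(x_2)<\max\{D(x_1),D(x_3)\}$.
\end{lemma}

\begin{proof}
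Let $f$ be the density of $R+Z$, and let $u_0,\dots,u_3$ be the coefficients of $(1-z)^2(1-\gamma z)$. Then
\[
D'(x)=-\sum_{j=0}^3u_j\,f(t+1-x-j).
\]
The sequence $u$ has type $3$. Reversing both the argument and the sign preserves this type, so $D'$ has type $3$. It is real analytic because $Z$ is smooth. It is not identically zero, as its Fourier transform near $0$ shows.

Therefore $D$ is strictly increasing, decreasing, increasing and decreasing on four consecutive, possibly empty intervals. Since $D(x)\to0$ for $x\to\pm\infty$, it is positive on the first and on the last interval. Thus $x_1$ and $x_3$ lie in the union of the two middle intervals, and the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:structure}
Let $Z$ be smooth and fix $n,\gamma,v$. Suppose that $(a,b,p_1,\dots,p_n,t)$ maximizes
\[
J=\Pr[R+Z\le t]-\gamma\Pr[R+Z\le t-1],\qquad R=N_a-N_b+\textstyle\sum_j B_{p_j},
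\]
subject to $\Var R\ge v$. Then at most one $p_j$ lies in $(0,1)$, and if one does, then $ab=0$.
\end{lemma}

\begin{proof}
Suppose that two of the probabilities, $\alpha$ and $\beta$, lie in $(0,1)$. Form $g$ and $D$ as in (\ref{eq:g}) from the remaining summands of $R$. With $e_1=\alpha+\beta$ and $e_2=\alpha\beta$,
\[
J=\E\,g(B_\alpha+B_\beta)=g(0)+e_1\Delta g(0)+e_2\Delta^2g(0).
\]
We use two perturbations with a small parameter $\tau>0$.

First replace $(a,\alpha)$ by $(a+\tau,\alpha-\tau)$. The variance grows by $2\alpha\tau-\tau^2>0$, so this is feasible. By (\ref{eq:gen}) the derivative of $J$ at $\tau=0$ is
\begin{equation}\label{eq:move1}
\E\,\Delta g(B_\alpha+B_\beta)-\E\,\Delta g(B_\beta)
=\alpha\big((1-\beta)D(1)+\beta D(2)\big)\le0 .
\end{equation}

Next replace $(a,e_1)$ by $(a+\tau,e_1-\tau)$ and keep $\alpha^2+\beta^2$ fixed. The variance is unchanged. The new probabilities
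\[
\tfrac12\Big(e_1-\tau\pm\sqrt{2(\alpha^2+\beta^2)-(e_1-\tau)^2}\Big)
\]
are real and lie in $(0,1)$, also if $\alpha=\beta$. Since $e_2$ has derivative $-e_1$, the derivative of $J$ is
\begin{equation}\label{eq:move2}
\E\,\Delta g(B_\alpha+B_\beta)-\Delta g(0)-e_1\Delta^2g(0)
=e_2\big(D(2)-D(1)\big)\le0 .
\end{equation}

Together, (\ref{eq:move1}) and (\ref{eq:move2}) give $D(2)\le\min\{D(1),0\}$. The same computation with $g(2-x),b,1-\alpha,1-\beta$ in place of $g(x),a,\alpha,\beta$ gives $D(0)\le\min\{D(1),0\}$. This contradicts Lemma~\ref{lem:valley}.

Now suppose that one probability $\alpha$ lies in $(0,1)$ and that $a,b>0$. Form $g$ and $D$ from the other summands, so that $J=(1-\alpha)g(0)+\alpha g(1)$. Vary $\alpha$ along the curve
\[
da/d\alpha=-(1-\alpha),\qquad db/d\alpha=\alpha .
\]
It keeps the variance fixed and is feasible in both directions. By (\ref{eq:gen}), the derivative of $g(x)$ along it is $-(1-\alpha)\Delta g(x)-\alpha\Delta g(x-1)$, and likewise for $D$. Hence
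\[
dJ/d\alpha=\alpha(1-\alpha)\big(D(0)-D(1)\big).
\]
At the maximum we have $D(0)=D(1)$, and consequently
\[
d^2J/d\alpha^2=\alpha(1-\alpha)\Big(\alpha\big(D(-1)-D(0)\big)+(1-\alpha)\big(D(2)-D(1)\big)\Big).
\]
Comparing the threshold $t$ with $t+1$ and $t-1$ gives $\E\,D(B_\alpha)\le0$, so $D(0)=D(1)\le0$. Lemma~\ref{lem:valley} now forces $D(-1)>D(0)$ and $D(2)>D(1)$. Thus $d^2J/d\alpha^2>0$, a contradiction. \qed
\end{proof}

This leaves two families of candidates.

\begin{theorem}\label{thm:exact}
For every admissible $Z$, every $v\ge1/4$ and every $\ee\ge0$,
\[
\delta^*_Z(v,\ee)=\max_{X\in\mathcal E_v}\delta_{X+Z}(\ee),
\]
where
\[
\mathcal E_v=\{N_a-N_{v-a}:0\le a\le v\}\ \cup\ \{N_{v-\alpha(1-\alpha)}+B_\alpha:0\le\alpha\le1\}.
\]
\end{theorem}

\begin{proof}
The maximum exists by continuity; call it $M_Z$. Every member of $\mathcal E_v$ is a limit of shifted members of $\mathcal S_v$, so $\delta^*_Z\ge M_Z$. For the converse it suffices to prove $h_{S+Z}(\gamma)\le M_Z$ for $S\in\mathcal S_v$, because $Z$ is symmetric and $n-S\in\mathcal S_v$.

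First let $Z$ be smooth. We may assume $h_{S+Z}(\gamma)>0$. By (\ref{eq:threshold}), the supremum of $J$ in Lemma~\ref{lem:structure} is at least this value. The supremum is attained. Indeed, $J\le\Lambda(a+b)\to0$ for $a+b\to\infty$, and for bounded $a,b$ we have $J\to0$ as $t\to-\infty$ and $J\to1-\gamma$ as $t\to\infty$, uniformly.

By Lemma~\ref{lem:structure}, a maximizer has the form $N_a-N_b$ or $N_a+B_\alpha$, up to shift and reflection. As $\alpha(1-\alpha)\le v$, we can lower its Poisson parameters until the variance equals $v$. By post-processing this does not decrease $h$. Hence $h_{S+Z}(\gamma)\le M_Z$.

For general $Z$, add a centered Gaussian $G$. Then $h_{S+Z+G}(\gamma)\le M_{Z+G}\le M_Z$. Let $\Var G\to0$ in (\ref{eq:threshold}), where it is enough to consider noninteger $t$. \qed
\end{proof}

\begin{remark}
Neither family can be dropped, already for $Z=0$. For $\ee=0$ the first family attains $\Lambda(v)$. On the second the Fourier bound is strict, since a coin with $0<\alpha<1$ lowers the modulus of the characteristic function and a shifted Poisson variable has nonconstant phase.

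Now let $v=\gamma=5$ and suppose that $X=N_a-N_b\in\mathcal E_5$ has $h_X(\gamma)=\delta^*(v,\ee)$. Let $P$ be its log-concave mass function and $s$ the largest optimal integer threshold. Put $w_j=P_{s+j}-5P_{s+j-1}$, so that $P_s>0$ and $w_1<0$. Replacing $N_a$ by $N_{a-\tau+\tau^2}+B_\tau$ keeps the variance and changes $J$ by $\frac{\tau^2}2(w_{-1}-3w_0)+O(\tau^3)$. The same replacement in $N_b$ changes it by $\frac{\tau^2}2(3w_1-w_2)+O(\tau^3)$.

If $b=0$, then $s=1$ and $w_0=0<w_{-1}$, so the first change is positive. If $b>0$, moving mass from $b$ to $a$ shows $w_0+w_1\ge0$, hence $P_{s+1}\ge4P_s$. Log-concavity then gives $w_2\le4w_1<3w_1$, so the second change is positive. Thus for these parameters every maximizer in $\mathcal E_v$ contains a proper coin.
\end{remark}

\subsection{Pure Statistical Privacy}

From now on $Z=0$. For $\lambda>0$ the Poisson curve $\delta_{N_\lambda}$ is the larger of
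\[
h_{N_\lambda}(\gamma)=\E\,(1-\gamma N_\lambda/\lambda)_+
\qquad\text{and}\qquad
h_{-N_\lambda}(\gamma)=\E\,(N_\lambda/\lambda-\gamma)_+ ,
\]
while $h_{N_0}=1$. Define $c_0$ by $\Lambda(1+c_0)=1/e$. The second family in Theorem~\ref{thm:exact} is at least as private as $N_{v-1/4}$. Our task is to compare $N_a-N_b$ with $N_{a+b-c_0}$. We do this first for $\gamma=1$, then for $a=0$, and then in general.

Robbins' form of Stirling's formula \cite{R} states that $m!=\sqrt{2\pi m}\,(m/e)^me^{r_m}$ with $\frac1{12m+1}<r_m<\frac1{12m}$. It yields
\begin{equation}\label{eq:stirling}
m+0.15\ \le\ \frac1{2\pi\,q_m(m)^2}\ \le\ m+0.182\qquad(m=1,2,\dots).
\end{equation}

\begin{lemma}\label{lem:top}
We have $0.495<c_0<0.5$, and $\Lambda(\lambda+c_0)\le h_{N_\lambda}(1)$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
The series $I_0(v)=\sum_j(v/2)^{2j}/j!^2$ gives $\Lambda(1.5)=0.3674$ and the following values, all rounded to four places.
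\[
\begin{array}{c|cccccc}
m&1&2&3&4&5&6\\\hline
\Lambda(m+0.495)&\ 0.3682\ &\ 0.2704\ &\ 0.2230\ &\ 0.1943\ &\ 0.1746\ &\ 0.1599\\
q_m(m)&0.3679&0.2707&0.2240&0.1954&0.1755&\ 0.1606
\end{array}
\]
Since $q_1(1)=1/e$, the bounds on $c_0$ follow.

For $m\le\lambda\le m+1$ we have $h_{N_\lambda}(1)=q_m(\lambda)$. This is log-concave in $\lambda$, whereas $\Lambda$ is log-convex. So it suffices to treat integers $\lambda=m$. The case $m=0$ is trivial, $m=1$ is the definition of $c_0$, and the table covers $2\le m\le6$.

Let $m\ge7$ and $v=m+c_0>7.49$. Substituting $u=\sin^2(\theta/2)$ gives
\[
\Lambda(v)=\frac1\pi\int_0^1\frac{e^{-2vu}}{\sqrt{u(1-u)}}\,du .
\]
The range $u\ge1/2$ contributes at most $e^{-v}/2$. For $u\le1/2$ use $(1-u)^{-1/2}\le1+u/2+2u^2/3$ and extend the integral to $\infty$. We get
\[
\sqrt{2\pi v}\,\Lambda(v)\le1+\frac1{8v}+\frac1{8v^2}+\sqrt{\pi v/2}\;e^{-v}\le1+\frac{0.1561}{v}.
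\]
By (\ref{eq:stirling}), $\sqrt{2\pi v}\,q_m(m)\ge(1-0.313/v)^{-1/2}\ge1+0.1565/v$. \qed
\end{proof}

The next lemma describes what would happen at a point where the comparison fails by the largest amount.

\begin{lemma}\label{lem:contact}
Let $\lambda\ge0$, and let $R$ be a Poisson--Bernoulli sum of variance $\lambda+c_0$ with mass function $P$ and distribution function $F$. Suppose that
\[
\eta=\sup_{\gamma\ge1}\big(h_R(\gamma)-h_{N_\lambda}(\gamma)\big)>0 .
\]
Then the supremum is attained at $\gamma=\lambda/m$ for an integer $1\le m<\lambda$. For this $\gamma$ choose an integer $s$ with $h_R(\gamma)=F_s-\gamma F_{s-1}$, and put
\[
w=P_s-\gamma P_{s-1},\qquad \xi=Q_{m-1}(\lambda)-F_{s-1}.
\]
Then
\begin{align}
m\,w&\ge\eta+\xi,\label{eq:c1}\\
P_s+(\lambda-m)\,w&>q_m(\lambda).\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Necessarily $\lambda>0$; we omit this argument from $q$ and $Q$. The function $h_{N_\lambda}$ is piecewise linear with breakpoints $\lambda/m$, and it is constant for $\gamma\ge\lambda$. Since $h_R$ is convex and nonincreasing, the supremum is attained at $1$ or at a breakpoint greater than $1$. By (\ref{eq:bessel}) and Lemma~\ref{lem:top} it is not attained at $1$. An optimal threshold $s$ exists because $h_R(\gamma)>0$.

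At $\gamma=\lambda/m$ we have $q_m=\gamma q_{m-1}$, and therefore
\begin{equation}\label{eq:touch}
F_s-\gamma F_{s-1}-\eta=h_{N_\lambda}(\gamma)=Q_m-\gamma Q_{m-1}=Q_{m-1}-\gamma Q_{m-2}.
\end{equation}
If $m\ge2$, the definition of $\eta$ at the next breakpoint $\gamma'=\lambda/(m-1)$ gives $F_{s-1}-\gamma'F_{s-2}\le\eta+Q_{m-1}-\gamma'Q_{m-2}$. This means
\[
Q_{m-2}-F_{s-2}\le\frac{m-1}{\lambda}\,(\eta+\xi),
\]
which is also true for $m=1$. With (\ref{eq:touch}) we obtain
\[
w=(F_s-\gamma F_{s-1})-(F_{s-1}-\gamma F_{s-2})
=\eta+\xi-\gamma(Q_{m-2}-F_{s-2})\ge\frac{\eta+\xi}{m}.
\]
Equation (\ref{eq:touch}) also gives $P_s=q_m+\eta-(\gamma-1)\xi$. As $\lambda-m=m(\gamma-1)$, inequality (\ref{eq:c1}) implies $P_s+(\lambda-m)w\ge q_m+\gamma\eta$. \qed
\end{proof}

\begin{lemma}\label{lem:reflect}
If $\lambda\ge0$ and $b=\lambda+c_0$, then $h_{-N_b}(\gamma)\le h_{N_\lambda}(\gamma)$ for all $\gamma\ge1$.
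\end{lemma}

\begin{proof}
Otherwise apply Lemma~\ref{lem:contact} to $R=-N_b$. We show that (\ref{eq:c2}) fails. Write $y=\gamma b=\ell+\phi$ with an integer $\ell\ge1$ and $0\le\phi<1$. Since $P_{-j}-\gamma P_{-j-1}=q_j(b)\big(1-\frac{y}{j+1}\big)$ for $j\ge0$, we may take $s=-\ell$.

Let $K(x)=x\ln x-x+1$. Using $\frac{\lambda-m}{\ell+1}\le1-\frac1\gamma\le\ln\gamma$ we get
\[
P_s+(\lambda-m)w=q_\ell(b)\Big(1+(1-\phi)\frac{\lambda-m}{\ell+1}\Big)
\le q_\ell(b)\,\gamma^{1-\phi}=\gamma\,q_\ell(y)\,e^{-bK(\gamma)}.
\]
On the other side, $q_m(\lambda)=q_m(m)e^{-\lambda K(1/\gamma)}$. Differentiation shows $K(\gamma)\ge K(1/\gamma)$. By (\ref{eq:stirling}) it is therefore enough to prove
\begin{equation}\label{eq:goal}
\frac{e^{2c_0K(\gamma)}}{2\pi\gamma^2q_\ell(y)^2}\ \ge\ m+0.182 .
\end{equation}

We have $q_\ell(y)=q_\ell(\ell)\exp\big(-\int_0^\phi\frac{u}{\ell+u}\,du\big)$. With (\ref{eq:stirling}), $e^x\ge1+x$ and $\frac{\ell u}{\ell+u}\ge\frac u{1+u}$, this gives
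\[
\frac1{2\pi q_\ell(y)^2}\ge\ell+0.15+2\big(\phi-\ln(1+\phi)\big)
\ge y+1.15-2\ln2\ge y-\frac14 .
\]
Since $y=\gamma^2m+\gamma c_0$, the left side of (\ref{eq:goal}) is at least
\[
e^{2c_0K(\gamma)}\Big(m+\frac{c_0}{\gamma}-\frac1{4\gamma^2}\Big).
\]
For $1\le\gamma\le2$ the bracket is at least $m+0.185$, by concavity in $1/\gamma$. For $\gamma\ge2$ the bracket is at least $m$, and the factor in front exceeds $1.4$. In both cases (\ref{eq:goal}) holds. \qed
\end{proof}

We now add the same amount of Poisson noise to both sides. This step resembles the preservation of the dispersive order under log-concave convolution \cite{LT}. Here only the part $\gamma\ge1$ of the two curves is ordered, and Lemma~\ref{lem:top} serves as a boundary condition.

\begin{lemma}\label{lem:skellam}
If $a,b\ge0$ and $a+b\ge c_0$, then $h_{N_a-N_b}(\gamma)\le h_{N_{a+b-c_0}}(\gamma)$ for all $\gamma\ge1$.
\end{lemma}

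\begin{proof}
Let $a_0=\max\{0,c_0-b\}$, and for $a_0\le x\le a$ define
\[
\eta(x)=\sup_{\gamma\ge1}\big(h_{N_x-N_b}(\gamma)-h_{N_{x+b-c_0}}(\gamma)\big).
\]
The supremum can be restricted to $\gamma\le1+a+b$, so $\eta(x)$ is continuous. Moreover $\eta(a_0)\le0$, by Lemma~\ref{lem:reflect} if $a_0=0$ and by $h_{N_0}=1$ otherwise.

Suppose that $\eta(x)$ has a positive maximum $\eta$, attained at some $x>a_0$. Apply Lemma~\ref{lem:contact} to $R=N_x-N_b$ and $\lambda=x+b-c_0$. Keep $s$ and $m$ fixed, replace $x,\lambda,\gamma$ by $x+\tau$, $\lambda+\tau$, $(\lambda+\tau)/m$, and consider
\[
\psi(\tau)=(F_s-\gamma F_{s-1})-(Q_m-\gamma Q_{m-1}).
\]
Then $\psi(0)=\eta$. For small $\tau<0$ the new $\gamma$ is still a breakpoint greater than $1$, so the second bracket equals $h_{N_{\lambda+\tau}}(\gamma)$. Hence $\psi(\tau)\le\eta(x+\tau)\le\eta$, which implies $\psi'(0)\ge0$.

On the other hand, $\partial_xF_s=-P_s$ and $\partial_\lambda Q_m=-q_m$. By (\ref{eq:c1}),
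\[
\psi'(0)=-w+(q_m-\gamma q_{m-1})+\frac{\xi}{m}=-w+\frac\xi m\le-\frac\eta m<0 ,
\]
a contradiction. \qed
\end{proof}

Putting the two families together gives the main bound.

\begin{theorem}\label{thm:poisson}
For all $v\ge c_0$ and $\ee\ge0$,
\[
\delta_{N_v}(\ee)\ \le\ \delta^*(v,\ee)\ \le\ \delta_{N_{v-c_0}}(\ee).
\]
The upper bound becomes false if $c_0$ is replaced by any smaller constant.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:exact} with $Z=0$. The lower bound holds because $N_v\in\mathcal E_v$. For the upper bound on the first family, use Lemma~\ref{lem:skellam} for $(a,b)$ and for $(b,a)$. On the second family, use post-processing and $\alpha(1-\alpha)\le1/4<c_0$.

Finally let $0\le c<c_0$ and $v=1+c$. The equality case of Lemma~\ref{lem:basic} gives $\delta^*(v,0)=\Lambda(1+c)>1/e=\delta_{N_{v-c}}(0)$. \qed
\end{proof}

Every entry contributes at most $1/4$ to the variance. Letting each entry in turn be the critical one, we get a guarantee for the whole database.

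\begin{corollary}
If the entries are independent and the number of positive entries has variance at least $\lambda+3/4$ with $\lambda\ge0$, then the exact answer is $(\ee,\delta_{N_\lambda}(\ee))$-pure statistical private for every $\ee\ge0$.
\end{corollary}

The same curve is a differential privacy guarantee for shuffled binary randomized response \cite{CSUZZ} with individual flip probabilities $r_j$, provided $\sum_jr_j(1-r_j)\ge\lambda+3/4$. The shuffled output is equivalent to a count, and the variance of this count does not depend on the data.

\section{Variance versus Entropy}\label{sec:ent}

In \cite{BR} the protection is attributed to the entropy of the prior. Total entropy alone is not sufficient. For $p_j=1/(n\sqrt{\ln n})$ it tends to infinity, while $\delta_S(\ee)\ge\Pr[S=0]\to1$. Once the size is fixed as well, identical probabilities are the worst case on the exponential scale.

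Let $H$ be the binary entropy function in nats. Fix $\ee>0$ and put $\tilde r=r/(r+\gamma(1-r))$ for $r\in[0,1]$. Let $L(r)$ be the Kullback--Leibler divergence of $B_{\tilde r}$ from $B_r$. With $r=1/(1+e^\theta)$ and $V(\theta)=r(1-r)=\frac14\cosh^{-2}(\theta/2)$, differentiation in $\ee$ shows
\begin{equation}\label{eq:L}
L(r)=\int_0^\ee u\,V(\theta+u)\,du .
\end{equation}

\begin{theorem}\label{thm:entropy}
Let $0<p\le1/2$ and $S=B_{p_1}+\dots+B_{p_n}$ with $\sum_jH(p_j)\ge nH(p)$. Then
\[
\delta_S(\ee)\le e^{\ee-nL(p)} .
\]
If all $p_j$ equal $p$, then $\delta_S(\ee)\ge e^{-nL(p)-O(\log n)}$ for fixed $p$ and $\ee$.
\end{theorem}

\begin{proof}
Let $P$ be the mass function of $S$ and $C=\E\,\gamma^{-S}$. The sum $\tilde S=\sum_jB_{\tilde p_j}$ has mass function $P_s\gamma^{-s}/C$, and $\sum_jL(p_j)=-\ee\,\E\tilde S-\ln C$. A mode $s$ of $\tilde S$ is an optimal threshold in (\ref{eq:threshold}). By Darroch's theorem \cite{D}, a mode of a sum of independent Bernoulli variables differs from the mean by at most $1$. Thus
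\[
h_S(\gamma)\le P_s\le C\gamma^s\le\exp\Big(\ee-\sum_jL(p_j)\Big).
\]

By (\ref{eq:L}), replacing $p_j$ by $\min\{p_j,1-p_j\}$ does not increase $L(p_j)$, and it preserves $H(p_j)$. For $\theta>0$ we have $dH/d\theta=-\theta V(\theta)$ and $V'(\theta)=-V(\theta)\tanh(\theta/2)$. Hence
\[
\frac{dL}{dH}=\int_0^\ee u\cdot\frac{V(\theta+u)}{V(\theta)}\cdot\frac{\tanh((\theta+u)/2)}{\theta}\,du .
\]
Both fractions are positive and decrease in $\theta$. So on $r\le1/2$, $L$ is an increasing convex function of $H$, and Jensen's inequality gives $\sum_jL(p_j)\ge nL(p)$. The same argument applies to $n-S$, which proves the upper bound.

For identical probabilities take $s=\lfloor n\tilde p\rfloor$. Then $\gamma P_{s-1}/P_s\le n/(n+1)$, so $h_S(\gamma)\ge P_s/(n+1)$. Stirling's formula gives $P_s\ge e^{-nL(p)-O(\log n)}$. \qed
\end{proof}

At equal variance the picture is different. Since $V(\theta+u)>e^{-u}V(\theta)$ for $u>0$, equation (\ref{eq:L}) gives $L(p)>p(1-p)K(1/\gamma)$, with $K$ as in the proof of Lemma~\ref{lem:reflect}. The single term $j=\lfloor v/\gamma\rfloor-1$ of $h_{N_v}$ shows that $\delta^*(v,\ee)\ge e^{-vK(1/\gamma)-O(\log v)}$. Hence, for fixed $p$ and $\ee>0$, the curve for identical probabilities lies below the worst case of the same variance by a factor exponential in $v$.

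\section{Conclusion}

For a single property query on independent entries, the assumption of identical probabilities can be removed at a cost that is now known exactly. A curator who can justify a lower bound $v\ge1/2$ on the variance of the noncritical entries may report the privacy curve of Poisson noise with mean $v-1/2$ for the exact answer. Without further information, no analysis can give a better curve than that of mean $v$.

With Laplace or Gaussian noise, Theorem~\ref{thm:exact} reduces the search for the worst prior to one parameter. We have not proved an analogue of Theorem~\ref{thm:poisson} for these mechanisms. It also remains open to find the exact worst case for a given entropy, beyond its exponent, and to treat several queries on the same entries.

\end{document}
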